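# Delay margin of discrete-time opinion dynamics on random signed networks without self-loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Li showed that discrete-time opinion dynamics on large random networks of trust and mistrust converge without self-loops, however large the common constant delay is. We ask how much delay such a network tolerates when each agent has a delay of its own that may change at every step. The *delay margin* $\tau^*$ is the least bound on the delays under which some trajectory fails to converge to zero. Without self-loops it is finite and depends only on the signs of the interactions.

We determine its asymptotics for random networks with $n$ agents, mean degree $d\gg\ln n$, and fixed positive proportions $\theta_+,\theta_-$ of trust and mistrust edges. With high probability, $\tau^*\sim\theta_+\theta_-d^2/\ln d$ when $d\ll\sqrt{n\ln n}$. On the scale $d\asymp\sqrt{n\ln n}$, away from explicit jump points, the margin follows a staircase with levels $\dots,2n/3,\ n,\ 2n$. At fixed edge density it is $2n-\Theta(\ln n)$, and we find the coefficient of $\ln n$ for independent unbiased signs. For independent centered sub-Gaussian strengths at fixed density, we also obtain the worst-case convergence rate for delay bounds between $\ln n$ and a small multiple of $n$.

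## I. Introduction

Opinion dynamics describes how the views of a population change through repeated interaction. In the DeGroot model, each agent takes a weighted average of the opinions it hears [2]. The Altafini model adds negative weights for mistrust, and conflicting influences can then drive every opinion to zero [3]. Its discrete-time theory usually gives each agent a self-loop, that is, a positive weight on its own current opinion [4].

Delays act differently in continuous and in discrete time. Continuous-time Laplacian dynamics has a finite delay margin [5]. Discrete-time averaging with suitable undelayed self-loops tolerates all bounded delays [6, 7]. Yao and Li [1] studied both settings on random networks with five interaction types. In continuous time they estimated the margin from the population size, the connectivity and the proportions of the types. In discrete time they found that their networks need no self-loops and converge for every constant delay shared by all agents.

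Real agents neither share a delay nor keep it fixed, which leads to the theory of asynchronous iterations. Chazan and Miranker [8] proved that a linear iteration with matrix $W$ converges under all bounded delays exactly when $\rho(|W|)<1$. See [9] for refinements. An opinion matrix has $\rho(|W|)=1$, so without self-loops some bounded delays must prevent convergence. This criterion ignores the signs, however, and does not say how large the delays must be on a given network. Quantitative results such as [10, 11] give sufficient conditions for positive definite systems with randomly chosen updates. To our knowledge, the threshold has not been determined for random signed networks.

We therefore consider three problems.

(I) Which feature of a network without self-loops determines the delay it tolerates?

(II) How does the margin depend on the population size, the connectivity and the interaction types?

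(III) How fast is convergence below the margin?

The contributions are as follows.

- For any network without self-loops, we reduce the margin to a scheduling problem on the sign pattern (Theorem 1).
- For random networks with both signs and mean degree $d\gg\ln n$, we prove upper and lower bounds that match asymptotically except at the jumps of a staircase (Theorem 2 and Corollary 1). This is the main result.
- At fixed density we find the order of the second term, and its coefficient for independent unbiased signs (Theorem 3).
- For independent centered sub-Gaussian strengths at fixed density, we find the worst-case rate for delay bounds from $\ln n$ up to a small multiple of $n$ (Theorem 4).

Section II gives the model and the tools. Section III contains the results and their proofs, Section IV works out examples, and Section V concludes. Table 1 lists the notation.

**Table 1: Notations**

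| Symbol | Definition |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$ | Euclidean norm or spectral norm |
| $\rho(A)$ | spectral radius of $A$ |
| $\langle x\rangle$ | $\max\{1,\lfloor x\rfloor\}$ |
| whp | with probability tending to one as $n\to\infty$ |
| $c,C$ | positive constants independent of $n$, which may change from line to line |

## II. Preliminaries and model formulation

### A. Signed networks

Let $W=[w_{ij}]\in\mathbb R^{n\times n}$ satisfy $\sum_j|w_{ij}|=1$ and $w_{ii}\ge0$, and put $\sigma_{ij}=\operatorname{sgn}(w_{ij})$. Node $j$ is a *neighbor* of node $i$ if $\sigma_{ij}\ne0$, and $i$ has a *self-loop* if $w_{ii}>0$. The network is *structurally balanced* if some $y\in\{\pm1\}^n$ satisfies $\sigma_{ij}=y_iy_j$ on every edge.

We use the standard double cover [12]. A *signed node* over $i$ is a pair $u=(i,\delta)\in\Lambda:=[n]\times\{\pm1\}$, and its opposite is $-u=(i,-\delta)$. Define
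$$N(i,\delta)=\{(j,\delta\sigma_{ij}):\sigma_{ij}\ne0\},\qquad N(F)=\bigcup_{u\in F}N(u).$$
A vector $X$ *agrees* with $B\subseteq\Lambda$ if $x_j=\delta$ for all $(j,\delta)\in B$. Since the absolute row sums are one, every $X\in[-1,1]^n$ satisfies
$$(WX)_i=\delta\iff X\text{ agrees with }N(i,\delta).\tag{1}$$

A set $F\subseteq\Lambda$ is *compatible* if $N(F)$ contains no pair of opposites. Singletons are compatible, and a set is compatible exactly when all its pairs are. A compatible set never contains both $u$ and $-u$. Let $\chi(W)$ be the least number of compatible sets that partition $\Lambda$.

**Definition 1.** Fix $\theta_+,\theta_->0$ with $\theta_++\theta_-=1$. A *random signed network* of density $p=p(n)$ has no self-loops, and its signs satisfy two conditions:

- the pairs $(\sigma_{ij},\sigma_{ji})$, $i<j$, are independent;
- $\Pr(\sigma_{ij}=\pm1)=p_\pm:=\theta_\pm p$ for all $i\ne j$.

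The dependence within a pair and the magnitudes of the weights are arbitrary. We write $d=np$ and always assume $d/\ln n\to\infty$, so that whp every node has a neighbor.

This covers both constructions of [1] whenever both signs occur. In each of them, strengths $s_{ij}$ are drawn using a centered random variable $Z$, which we take to be almost surely nonzero. Then $w_{ij}=s_{ij}/\sum_l|s_{il}|$.

**Case 1 (Random mixture).** The $s_{ij}$, $i\ne j$, are independent. Each is a copy of $Z$ with probability $P$ and is zero otherwise. Here $p=P$ and $\theta_+=\Pr(Z>0)$.

**Case 2 (Complex mixture).** Each pair interacts with probability $P$. Its type is $+/+$, $-/-$, $+/-$, $+/0$ or $-/0$, in fixed proportions and with a random orientation. Put
$$\hat P=P_{+/+}+P_{-/-}+P_{+/-}+\tfrac12(P_{+/0}+P_{-/0}),\qquad \bar P=P_{+/+}-P_{-/-}+\tfrac12(P_{+/0}-P_{-/0}).$$
Here $p=P\hat P$ and $\theta_\pm=(1\pm\bar P/\hat P)/2$, and we require $|\bar P|<\hat P$.

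### B. Opinion dynamics on signed networks

We study
$$x_i(k+1)=w_{ii}x_i(k)+\sum_{j\ne i}w_{ij}\,x_j\bigl(k-\tau_i(k)\bigr),\qquad k\ge0.\tag{2}$$
The delays $\tau_i(k)\in\{0,\dots,\tau\}$ and the initial history $X(-\tau),\dots,X(0)\in[-1,1]^n$ are arbitrary. Each agent thus reacts to one past state of the population. The recursion of [1] is the case $\tau_i(k)\equiv\tau$.

Throughout, $h=\tau+1$. Solutions stay in $[-1,1]^n$. Without self-loops, (2) becomes
$$x_i(k)=\bigl(WX(k-t_i(k))\bigr)_i,\qquad t_i(k)\in[h],\quad k\ge1.\tag{3}$$

**Definition 2.** The *delay margin* $\tau^*$ is the least $\tau\ge0$ for which some solution of (2) does not tend to zero. If there is no such $\tau$, then $\tau^*=\infty$. The *worst-case convergence rate* is
$$R_\tau=\liminf_{k\to\infty}\Bigl(-\frac1k\ln\sup\|X(k)\|_\infty\Bigr),$$
where the supremum is over all solutions with delays at most $\tau$.

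**Lemma 1.** *Suppose that, for some $K$, every solution satisfies $\|X(k)\|_\infty<1$ for all $k>K$. Then $R_\tau>0$.*

*Proof.* There are finitely many choices of delays up to time $K+h$, and the initial histories form a compact set. Hence $\max_{K<k\le K+h}\|X(k)\|_\infty\le\gamma$ for one $\gamma<1$ and all solutions. By linearity this contraction can be iterated. ∎

We also use four published results.

**Lemma 2** ([13, Theorem 5.2]). *Let $A$ be the adjacency matrix of a graph on $n$ nodes whose edges appear independently with probabilities at most $d/n$, where $d\ge\ln n$. Then $\|A-\mathbb EA\|\le C\sqrt d$ whp.*

**Lemma 3** (Suen's inequality, in the form of [14]). *Let each of finitely many events $E_a$ be determined by a subset of a family of independent variables. Write $a\sim b$ if $a\ne b$ and the two subsets meet. Put*
$$\mu=\sum_a\Pr(E_a),\qquad\mu_1=\max_a\sum_{b\sim a}\Pr(E_b),\qquad\mu_2=\sum_{\{a,b\}:a\sim b}\Pr(E_a\cap E_b).$$
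*Then the probability that no $E_a$ occurs is at most $\exp(-\mu+\mu_2e^{2\mu_1})$.*

**Lemma 4** ([15]). *Let $D$ be a function of $\nu$ independent variables that changes by at most one when one variable is changed. Then $\Pr(D\le\mathbb ED-t)\le e^{-2t^2/\nu}$ for $t\ge0$.*

**Lemma 5** ([16]; see also [17, Theorem 1.1]). *Fix $q\in(0,1)$. Let $H=H_n$ have $n$ nodes, at least $n$ edges and maximum degree $\Delta$. Let $\gamma$ be the maximum of $e(H')/(v(H')-2)$ over subgraphs $H'$ with $v(H')\ge3$ nodes and $e(H')$ edges. If $nq^\gamma\Delta^{-4}\to\infty$, then the random graph $G(n,q)$ contains a copy of $H$ whp.*

## III. Main results

### A. Delay margin on arbitrary signed networks

By (1), one state of the population can give extreme opinions only to a compatible set of signed nodes. Agents with different delays can, however, assemble a new state from several old ones. The following definition records when this can go on forever.

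**Definition 3.** An *$h$-relay* is a periodic sequence $(F_k)_{k\in\mathbb Z}$ of compatible sets, not all empty, such that
$$N(F_k)\subseteq U_k:=F_{k-h}\cup\dots\cup F_{k-1}\quad\text{for all }k.\tag{4}$$

**Theorem 1.** *If the network has no self-loops, then $\tau^*+1$ is the least $h$ for which an $h$-relay exists, and $R_\tau>0$ for $\tau<\tau^*$. In particular, $\tau^*$ depends only on the signs, and*
$$\tau^*+1\le\chi(W)\le2n.\tag{5}$$

*Proof.* Suppose that an $h$-relay exists. We construct a solution in which each $X(k)$ agrees with $N(F_k)$. For $k\le0$ this is possible by compatibility. For $k\ge1$ and $(j,\delta)\in N(F_k)$, use (4) to choose $t_j(k)\in[h]$ with $(j,\delta)\in F_{k-t_j(k)}$. Compatibility ensures that each agent receives at most one instruction. By (1), (3) and induction, $x_j(k)=\delta$. Thus $\|X(k)\|_\infty=1$ whenever $F_k\neq\varnothing$, which happens infinitely often.

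Conversely, suppose that there is no $h$-relay. Given a solution, put $F_k=\{(i,\delta)\in\Lambda:(WX(k))_i=\delta\}$. By (1) and (3), these sets are compatible and satisfy (4) for $k\ge1$. If $U_k=\varnothing$, then $\|X(k)\|_\infty<1$ and $U_{k+1}=\varnothing$.

The tuple $(F_{k-h},\dots,F_{k-1})$ takes at most $K=4^{nh}$ values. If $U_{K+1}$ were nonempty, a tuple with nonempty union would occur twice. Repeating the segment between the two occurrences would give a relay. Hence $U_k=\varnothing$ for all $k>K$, and Lemma 1 applies.

Finally, listing the classes of a partition into $\chi(W)$ compatible sets cyclically gives a $\chi(W)$-relay. ∎

**Remark 1.** Finiteness of the margin, with a bound linear in $n$, is essentially the construction of Chazan and Miranker [8]. Following the faces of an invariant polytope is also a known technique [18, 19]. Theorem 1 serves here as the tool for locating $\tau^*$.

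The next result explains the setting. Its first part is a signed version of a classical fact [6, 7].

**Proposition 1.** *Let the network be strongly connected.*

1. *If it is structurally unbalanced and has at least one self-loop, then $\tau^*=\infty$.*
2. *Suppose it has no self-loops and $\tau^*\ge2$. Then all solutions tend to zero under constant delays $\tau_i$ of any size, and also under any bounded common delay $\tau(k)$.*

*Proof.* (1) Let node $v$ have a self-loop. Some closed walk through $v$ is negative, since otherwise the signs of the walks from $v$ would define a balancing vector. A shortest such walk is a path in the double cover, so it has fewer than $2n$ edges.

Suppose that $|x_i(k)|=1$ with $k>3nh$. Every value used to compute $x_i(k)$ has modulus one, with the sign dictated by its edge. Tracing back to $v$ gives $|x_v(k_1)|=1$ for some $k_1>2nh$. The self-loop forces $x_v(t)=x_v(k_1)$ for $0\le t\le k_1$, while the negative walk forces $x_v(t)=-x_v(k_1)$ for one such $t$. This contradiction allows us to apply Lemma 1.

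(2) Suppose that constant delays give a characteristic root $z$ with $|z|\ge1$. Then $z^{\tau_i+1}\xi_i=(W\xi)_i$ for all $i$ and some $\xi\ne0$. At a node where $|\xi_i|$ is largest, equality in the triangle inequality gives $|z|=1$ and $\sigma_{ij}\xi_j=z^{\tau_i+1}\xi_i$ for every neighbor $j$. By strong connectivity this holds at every node.

Rotate $\xi$ so that no entry is purely imaginary. Then $\delta_i=\sigma_{ij}\operatorname{sgn}(\operatorname{Re}\xi_j)$ does not depend on the neighbor $j$. So $\{(i,\delta_i):i\in[n]\}$ and its opposite are compatible, and (5) gives $\tau^*\le1$, a contradiction.

In particular $\rho(W)<1$. Under a common delay, $X(k)=W^lX(k_0)$ with $k_0\le0$ and $l\ge k/h$, so $X(k)\to0$. ∎

**Remark 2.** For delays attached to individual links, the question is trivial on networks without self-loops. Delay 1 on trust edges and delay 0 on mistrust edges sustain $X(k)=(-1)^k(1,\dots,1)^\top$.

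### B. Delay margin on random signed networks

Define
$$\kappa=\frac{2n\ln d}{\theta_+\theta_-d^2},\qquad\lambda=2np_+p_-,\qquad\text{so that}\quad\lambda\kappa=4\ln d.$$

**Theorem 2.** *Consider a random signed network with $d/\ln n\to\infty$. For every fixed $\varepsilon\in(0,1)$, whp*
$$(1-\varepsilon)\frac{2n}{\langle(1+\varepsilon)\kappa\rangle}\le\tau^*\le(1+\varepsilon)\frac{2n}{\langle(1-\varepsilon)\kappa\rangle}.$$

*Proof.* We use five steps. The first collects expansion properties, the second proves the lower bound, and the last three prove the upper bound.

**Step 1: Expansion.** We show that whp the following hold.

(a) Every nonempty $B\subseteq\Lambda$ with $N(B)\subseteq B$ has $|B|\ge n/3$.

(b) Every $B\subseteq\Lambda$ satisfies $|B|\,|\Lambda\setminus N(B)|\le Cn^2/d$.

(c) If $V\subseteq[n]$ and $|V|\le\eta n$, then $V\times\{+1\}$ splits into at most $2\eta d^2+Cd$ compatible sets.

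Let $A_\pm$ be the indicator matrices of the positive and negative edges, and let $J$ be the all-ones matrix. The upper and lower triangular parts of $A_\pm$ each have independent entries. Lemma 2, applied to the corresponding bipartite graphs, gives $\|A_\pm-p_\pm J\|\le C\sqrt d$ whp. By the Chernoff bound, whp every node has at least $d/2$ neighbors.

Let $e(B,B')$ count the pairs $u\in B$, $v\in B'$ with $v\in N(u)$. The norm bound gives
$$\min(p_+,p_-)|B||B'|-C\sqrt{d|B||B'|}\le e(B,B')\le p|B||B'|+C\sqrt{d|B||B'|}.$$
For (a), compare the upper bound with $e(B,B)\ge|B|d/2$. For (b), take $B'=\Lambda\setminus N(B)$ in the lower bound.

For (c), join two nodes if they have a common neighbor. In the subgraph induced by any $V'\subseteq V$, the sum of the degrees is at most
$$\|(A_++A_-)^\top\mathbf 1_{V'}\|^2\le2p^2n|V'|^2+Cd|V'|\le(2\eta d^2+Cd)|V'|.$$
Every such subgraph therefore has a node of degree at most $2\eta d^2+Cd$. Greedy coloring gives (c).

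**Step 2: The lower bound.** Put $m=\langle(1+\varepsilon)\kappa\rangle$. Then
$$m+1>(1+\varepsilon)\kappa,\qquad m\ge\kappa/2,\qquad m=o(n),\qquad(m-1)p=o(1).$$

Fix a set $F$ of $m+1$ signed nodes over distinct nodes, and let $j$ be any other node. Two given members of $F$ demand opposite signs at $j$ with probability $2p_+p_-$ or $p_+^2+p_-^2$, hence at least $2p_+p_-$. Requiring also that the other members do not have $j$ as a neighbor makes these events disjoint. So $N(F)$ contains both signed nodes over $j$ with probability at least
$$\binom{m+1}2\,2p_+p_-\bigl(1-(m-1)p\bigr).$$
Different nodes $j$ involve different pairs of nodes and are independent. For large $n$, therefore,
$$\Pr(F\text{ is compatible})\le e^{-(1-o(1))\lambda m(m+1)/2}\le d^{-(2+\varepsilon)m}.$$

Let $E$ be the union of all such compatible sets. Since $2en/m\le4en/\kappa\le d^2$,
$$\mathbb E|E|\le2n\binom{2n}{m}d^{-(2+\varepsilon)m}\le2nd^{-\varepsilon}.$$
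Hence $|E|=o(n)$ whp. Every compatible set has at most $m$ elements or lies in $E$. Consequently, every $h$-relay satisfies
$$|F_k|=o(n),\qquad|U_k|\le hm+o(n).$$

By (4) and periodicity, $\bigcup_{k\ge0}F_k$ is nonempty and closed under $N$. By (a) it has at least $n/3$ elements. Take the least $t\ge0$ for which $B=F_0\cup\dots\cup F_t$ has at least $n/\sqrt d$ elements. Then $|B|=o(n)$, whereas $|N(B)|=2n-o(n)$ by (b).

Condition (4) gives $N(B)\subseteq U_0\cup B$, so $hm\ge2n-o(n)$. Since $n/m\to\infty$, Theorem 1 yields the lower bound.

**Step 3: Colorings of one group.** If $\langle(1-\varepsilon)\kappa\rangle=1$, the upper bound follows from (5). Otherwise redefine $m=\lfloor(1-\varepsilon)\kappa\rfloor\ge2$. Then
$$\lambda m\le4(1-\varepsilon)\ln d,\qquad mp=O(\ln d/d),\qquad n/m\ge cd^2/\ln d.\tag{6}$$
Put $K=\lceil\ln^4d\rceil$, $r=\lfloor n/(Km)\rfloor\ge d^{2-o(1)}$ and $\nu=rm$. Choose $K$ disjoint groups of $\nu$ nodes each. Fewer than $Km=O(n\ln^5d/d^2)$ nodes are left over.

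Fix a group $V$. Say that $i,i'\in V$ *clash at* $j$ if $\sigma_{ij}\sigma_{i'j}=-1$. The clash is *external* if $j\notin V$. The signs $\sigma_{ij}$ with $i\in V$ and $j\notin V$ are independent, whatever the dependence within pairs.

For a graph $\Gamma$ on $V$ of maximum degree at most $2m$, let $\pi(\Gamma)$ be the probability that no two adjacent nodes clash externally. For one $j\notin V$, apply Lemma 3 with
$$\mu=2p_+p_-e(\Gamma),\qquad\mu_1\le4mp^2,\qquad\mu_2\le2\nu m^2p^3.$$
Put $\lambda'=2(n-\nu)p_+p_-\le\lambda$. Multiplying over $j$ and using (6) gives
$$\ln\pi(\Gamma)\le-\lambda'e(\Gamma)+O(\nu\ln^2d/d).\tag{7}$$

Call $f:V\to[r]$ *equitable* if each color class has $m$ nodes, and let $\Gamma_f$ join the nodes of equal color. A union bound within each class gives
$$\ln\pi(\Gamma_f)\ge r(n-\nu)\ln\bigl(1-m(m-1)p_+p_-\bigr)\ge-\lambda'e(\Gamma_f)-O(\nu\ln^2d/d).\tag{8}$$

Let $Q$ count the equitable colorings with no external clash inside a class. Apply (7) to $\Gamma_f\cup\Gamma_{f'}$ and (8) to each of the two graphs. This gives
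$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le e^{O(\nu\ln^2d/d)}\;\mathbb E_{f'}e^{\lambda Y}.\tag{9}$$
Here $f$ is fixed, $f'$ is a uniform equitable coloring, and $Y$ is the number of common edges of $\Gamma_f$ and $\Gamma_{f'}$.

**Step 4: The overlap of two colorings.** A *cell* is the intersection of a class of $f$ with a class of $f'$. Thus $Y=\sum_B\binom{|B|}2$, summed over the cells. Call a set *large* if it has at least $\max(2,m/\ell)$ elements, where $\ell=\ln^8d$. The cells that are not large contribute at most $\lambda\nu m/(2\ell)=O(\nu/\ln^7d)$ to $\lambda Y$.

Let $B_1,\dots,B_b$ be disjoint sets of total size $s$. The probability that $f'$ is constant on each of them is at most
$$\frac{r^bm^s}{\nu(\nu-1)\cdots(\nu-s+1)}\le\prod_{t=1}^br\,(e/r)^{|B_t|},$$
because the denominator is at least $(\nu/e)^s$. Sum over the possible families of large cells, each cell being a subset of one of the $r$ classes of $f$. Using $\prod(1+x_B)\le\exp\sum x_B$, we get
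$$\mathbb E_{f'}\prod_{B\text{ large cell}}e^{\lambda\binom{|B|}2}\le\exp\Bigl(r\sum_{\max(2,m/\ell)\le a\le m}\binom ma\,r\,(e/r)^ae^{\lambda\binom a2}\Bigr).$$

In this range $\binom ma\le(e\ell)^a$, and (6) gives $e^{\lambda\binom a2}\le d^{(2-2\varepsilon)(a-1)}$. Since $a\le2(a-1)$, the $a$th term is at most
$$\bigl(e^4\ell^2d^{2-2\varepsilon}/r\bigr)^{a-1}\le d^{-\varepsilon(a-1)}$$
for large $n$. The exponent is thus at most $2\nu d^{-\varepsilon}$. By (9) and the Cauchy–Schwarz inequality,
$$\Pr(Q>0)\ge\exp(-C\nu/\ln^7d).\tag{10}$$

**Step 5: Completing the coloring.** Let $D$ be the least number of nodes whose deletion lets $V$ split into $r$ classes, each of size at most $m$ and free of external clashes. It is a function of the $\nu$ independent vectors $(\sigma_{ij})_{j\notin V}$, $i\in V$. Changing one vector changes $D$ by at most one. Lemma 4 gives
$$\Pr(Q>0)\le\Pr(D=0)\le e^{-2(\mathbb ED)^2/\nu}.$$
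By (10), $\mathbb ED=O(\nu/\ln^3d)$.

Choose an optimal splitting using only these vectors. The signs within $V$ are independent of this choice. The expected number of pairs in a common class that clash at a node of $V$ is therefore at most
$$\frac{\nu m}2\cdot2\nu p_+p_-\le\frac{\nu\lambda m}{2K}=O(\nu/\ln^3d).$$
Delete one node from each such pair. Each remaining class, taken with the sign $+1$, is compatible.

Do this in every group. By Markov's inequality, whp at most $n/\ln^2d$ nodes are deleted or left over. By (c), they need only $O(d^2/\ln^2d)=o(n/m)$ further classes. Hence $[n]\times\{+1\}$ splits into at most $Kr+o(n/m)\le(1+o(1))n/m$ compatible sets. Their opposites cover the rest of $\Lambda$, and (5) completes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold, where $\sim$ means that the ratio tends to one in probability.*

1. *If $d=o(\sqrt{n\ln n})$, then $\tau^*\sim\theta_+\theta_-d^2/\ln d$. For the complex mixture this reads*
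$$\tau^*\sim(\hat P^2-\bar P^2)\,\frac{(nP)^2}{4\ln(nP)}.$$
2. *If $\theta_+\theta_-d^2/(n\ln n)\to a\in(0,\infty]$ and $1/a\notin\{2,3,\dots\}$, then $\tau^*\sim2n/\langle1/a\rangle$.*

*Proof.* In the first case $\kappa\to\infty$, and in the second $\kappa\to1/a$. Let $\varepsilon\to0$ in Theorem 2. ∎

**Remark 3.** In the first regime, for a given mean degree, the leading term is largest when trust and mistrust are equally common. The correlation between $s_{ij}$ and $s_{ji}$, which shapes the spectrum in [1], does not enter the leading term in either regime.

**Remark 4.** Strengthening a weak second-moment bound by concentration is due to Frieze [20] and was used for colorings by Łuczak [21]. The second moment of the number of equitable colorings was studied by Achlioptas and Naor [22]. Those works concern independent edges, whereas clashes are dependent. Colorings of powers of random graphs, an unsigned relative of the problem in Steps 3–5, are studied in [23].

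### C. Delay margin at fixed connectivity

For fixed $p$, Corollary 1 gives $\tau^*\sim2n$. The next term depends on the order in which the relay visits the signed nodes.

**Theorem 3.** *For a random signed network with fixed $p\in(0,1]$, whp $\tau^*=2n-\Theta(\ln n)$. If moreover all $\sigma_{ij}$ are independent and $\theta_+=\theta_-$, then whp*
$$\tau^*=2n-\frac{\ln n}{\ln\frac2{2-p}}+O(\ln\ln n).$$

*Proof.* **Step 1: Constructing a relay.** Put
$$q_0=1-\max(p_+,p_-),\qquad r=\Bigl\lfloor\frac{\ln n-5\ln\ln n}{\ln(1/q_0)}\Bigr\rfloor.$$
Given an ordering $i_1,\dots,i_n$ of the nodes, set $u_k=(i_k,+1)$ for $k\in[n]$, and extend by $u_{k+n}=-u_k$. Call the ordering *good* if $u_{k+t}\notin N(u_k)$ for all $k\in[n]$ and $t\in[r]$. Since $N(-u)=-N(u)$ and $u\notin N(u)$, the singletons $\{u_k\}$ then form a $(2n-r-1)$-relay.

The conditions for one ordering concern distinct pairs of nodes, and these pairs form the $r$th power $H$ of an $n$-cycle. Each condition holds with probability at least $q_0$.

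We use McDiarmid's coupling [24]. Replace the pairs of nodes, one at a time, by independent coins. A coin declares all conditions on its pair true with probability $q_0$, and all false otherwise. Given the other pairs, the current pair matters only if some ordering lacks just its one condition on that pair. When it matters, the probability that a good ordering exists is at least $q_0$ before the replacement and exactly $q_0$ after it. Hence
$$\Pr(\text{a good ordering exists})\ge\Pr\bigl(G(n,q_0)\text{ contains }H\bigr).$$

Any $v$ nodes with $3\le v<n/r$ leave a gap longer than $r$ on the cycle. They therefore span at most $3+r(v-3)\le r(v-2)$ edges of $H$. Larger sets span at most $rv$ edges. So Lemma 5 applies with $\gamma\le r+o(1)$ and $\Delta=2r$. It follows that $\tau^*\le2n-r-2$ whp.

**Step 2: Properties used for the lower bound.** Put $q=1-p/2$ in the independent unbiased case, and $q=\sqrt{1-\min(p_+,p_-)}$ otherwise. For $u,v$ over different nodes, a *condition between $u$ and $v$* is one of the events $v\notin N(u)$ and $u\notin N(v)$.

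One condition has probability at most $q$. A condition between $u$ and $v$ and a condition between $u$ and $-v$ hold together with probability at most $q^2$. In the general case this is immediate from the choice of $q$. In the independent unbiased case, the two conditions either concern different entries or force one entry to vanish, and $1-p\le q^2$.

Put
$$L=\lceil\ln^2n\rceil,\qquad g=\Bigl\lceil\frac{\ln n+11\ln\ln n}{\ln(1/q)}\Bigr\rceil.$$
The following hold whp.

(d) No two distinct signed nodes are compatible, and $|N(u)|\ge pn/2$ for all $u$.

(e) The only nonempty set closed under $N$ is $\Lambda$.

(f) For every set $M$ of $g$ signed nodes, at most $3L$ signed nodes $u$ satisfy $N(u)\cap M=\varnothing$.

Indeed, let $u,v$ lie over different nodes. Each of the events that $\{u,v\}$ is compatible and that $v\notin N(N(u))$ has probability at most $(1-2p_+p_-)^{n-2}$. A union bound and the Chernoff bound give (d) and (e).

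For (f), fix $M$. A node not under $M$ carries a signed node $u$ with $N(u)\cap M=\varnothing$ with probability at most $2q^g\le1/n$, independently of the other such nodes. The probability that $L$ nodes do so is at most $1/L!$. Since $(2n)^g/L!\to0$ and $2L+2g\le3L$, property (f) follows.

**Step 3: Excluding shorter relays.** Assume (d)–(f), and suppose that an $h$-relay exists with $h=2n-g$. Its sets have at most one element, and deleting the empty ones preserves (4). We obtain a periodic sequence $(u_k)$ with
$$N(u_k)\cap M_k=\varnothing,\qquad M_k:=\Lambda\setminus\{u_{k-h},\dots,u_{k-1}\},\qquad|M_k|\ge g.$$
By (e), every signed node occurs in the sequence. At each step at most one element enters $M_k$.

Let $\Lambda'=M_1\cup\dots\cup M_h$. For $v\in\Lambda'$, let $\alpha(v)$ be the first $k\in[h]$ with $v\in M_k$. Let $\omega(v)$ be the first $k\ge\alpha(v)$ with $u_k=v$. After it occurs, $v$ stays outside $M_k$ for $h$ steps. Hence $v\in M_k$ for $\alpha(v)\le k\le\omega(v)$, and for no other $k\in[h]$. In particular,
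$$u,v\in M_k\text{ for some }k\in[h],\quad\omega(u)<\omega(v)\quad\Longrightarrow\quad v\notin N(u),\tag{11}$$
because $v\in M_{\omega(u)}$.

Suppose that $|\Lambda'|<2L$. Then $M_k$ takes at most $4L$ values for $k\in[h]$. By (f), the list $u_1,\dots,u_h$ has at most $12L^2$ distinct members. But it contains $N(u_{h+1})$, which contradicts (d). So at least $L$ nodes lie under $\Lambda'$.

Order these nodes by the first time $k\in[h]$ at which they lie under $M_k$, breaking ties arbitrarily. Let $i_1,\dots,i_L$ be the first $L$ of them. Let $k_t$ be the first time of $i_t$, and let $a_t\in M_{k_t}$ lie over $i_t$.

For $t>g$, the set $M_{k_t}$ contains at least $g-1$ signed nodes over $i_1,\dots,i_{t-1}$. If $k_t=1$, it contains $a_1,\dots,a_{t-1}$. If $k_t>1$, all its elements other than $a_t$ were already in $M_{k_t-1}$. By (11), each of these signed nodes gives a condition with $a_t$. We thus have a list of at least $(g-1)(L-g)$ conditions that all hold.

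This list is determined by three pieces of data:

- the nodes $i_1,\dots,i_L$ and the signs of $a_1,\dots,a_L$;
- which of the $2L$ signed nodes over them belong to $\Lambda'$;
- the relative order, with ties, of their values of $\alpha$ and $\omega$.

There are at most $(2n)^L(4L+1)^{4L}\le(nL^5)^L$ possible lists. Conditions on different pairs of nodes are independent. By Step 2, a given list therefore holds with probability at most $q^{(g-1)(L-g)}$.

Since $g^2=O(L)$, the probability that some list holds is at most
$$(CnL^5q^g)^L\le(C/\ln n)^L\to0.$$
So $\tau^*\ge2n-g$ whp. Together with Step 1 this proves both claims, because $q=q_0$ in the independent unbiased case. ∎

**Remark 5.** Applying the first-moment method to a chain of overlapping sets is an idea from overlap-gap arguments for independent sets [25]. Here the chain consists of the signed nodes missing from the agents' memory.

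### D. Convergence rate below the margin

The margin concerns trajectories that do not decay at all. The next theorem shows that the slowdown begins long before it is reached.

**Theorem 4.** *Consider the random mixture with fixed $P\in(0,1]$, where $Z$ is centered and sub-Gaussian with positive variance. There are $c,C>0$ such that whp, simultaneously for all $h=\tau+1$ with $\ln n\le h\le cn$,*
$$\Bigl|\,2hR_\tau-\ln\frac nh-\ln\ln\frac nh\,\Bigr|\le C.$$

*Proof.* Put $\ell=\ln(n/h)$. Then $\ell\le h$, and $\ell$ exceeds any required constant if $c$ is small.

Whp all absolute row sums of $S=[s_{ij}]$ are of order $n$. Also $\|S\|=O(\sqrt n)$ whp, by the norm bound for matrices with independent centered sub-Gaussian entries [26, Theorem 4.4.5]. Hence $\|W\|^2\le C_0/n$.

**Step 1: Lower bound on the rate.** By (3),
$$\|X(k)\|^2\le\sum_{t=1}^h\|WX(k-t)\|^2\le\frac{C_0}n\sum_{t=1}^h\|X(k-t)\|^2.$$
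Define $\alpha$ by $e^{\alpha h}=n\ell/(2C_0h)$. For $\ell\ge2C_0$ we have $\alpha\ge\ell/h$, so
$$\sum_{t=1}^he^{\alpha t}\le e^{\alpha h}\Bigl(1+\frac1\alpha\Bigr)\le e^{\alpha h}\,\frac{2h}\ell=\frac n{C_0}.$$
Induction gives $\|X(k)\|^2\le ne^{-\alpha k}$. Therefore $2hR_\tau\ge\ell+\ln\ell-\ln(2C_0)$.

**Step 2: States that serve a block of agents.** We claim that there are $\beta,c_1>0$ such that whp
$$\|W^\top a\|_1\ge c_1\|a\|\tag{12}$$
for every $a$ supported on an interval $B\subseteq[n]$ with $|B|\le\beta n$. The proof is the usual net argument for Euclidean sections of $\ell_1$ [27].

Take $\beta\le1/2$ and fix a unit vector $a$ supported on $B$. The variables $(S^\top a)_j$, $j\notin B$, are independent, with a fixed positive variance and bounded fourth moments. The Paley–Zygmund and Hoeffding inequalities give $\|S^\top a\|_1\ge c_2n$, except with probability $e^{-c_2n}$.

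The map $a\mapsto\|S^\top a\|_1$ has Lipschitz constant at most $\sqrt n\|S\|=O(n)$. It therefore suffices to check a net of small constant mesh, which has at most $C^{\beta n}$ points. For small $\beta$, a union bound over the nets of the at most $n^2$ intervals gives $\|S^\top a\|_1\ge c_2n\|a\|/2$ for all such $a$. Dividing the rows by their absolute sums gives (12).

Put $b=\lceil2h/(\beta\ell)\rceil$. Then $b\ge2/\beta$ and $b\asymp h/\ell$, and $4b\le h$ for large $\ell$. Split $[n]$ into $b$ intervals $B_t$ of length at most $2n/b\le\beta n$. By the minimax theorem and (12),
$$\max_{y\in[-1,1]^n}\min_{i\in B_t}(Wy)_i=\min_a\|W^\top a\|_1\ge\gamma:=c_1\sqrt{b/(2n)},$$
where $a$ ranges over the probability vectors on $B_t$. Let $y_t$ be a maximizer, and put $y_{b+t}=-y_t$. For every $i$, the convex hull of $\{(Wy_t)_i:t\in[2b]\}$ then contains $[-\gamma,\gamma]$.

**Step 3: Upper bound on the rate.** Put $T=h-2b+1$ and $k(l,t)=lT-2b+t$ for $l\ge0$ and $t\in[2b]$. These times are distinct. Those with $l=0$ lie in the initial history, those with $l\ge1$ are positive, and $k(l+1,t)-k(l,t')\in[h]$ for all $t,t'$. Start with $X(k(0,t))=y_t$.

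Choose all the lags $t_i(k)$ in (3) independently at random. By choosing their laws, we can make $\mathbb Ex_i(k(l+1,t))$ any convex combination of the numbers $(W\,\mathbb EX(k(l,t')))_i$, $t'\in[2b]$. By Step 2 and induction, we can arrange that
$$\mathbb EX(k(l,t))=\gamma^ly_t\quad\text{for all }l\text{ and }t.$$
The supremum of $\|X(k)\|_\infty$ over all solutions is at least $\|\mathbb EX(k)\|_\infty$, and $y_t\ne0$. Hence $R_\tau\le\ln(1/\gamma)/T$, and
$$2hR_\tau\le\bigl(1+O(1/\ell)\bigr)\bigl(\ell+\ln\ell+O(1)\bigr)=\ell+\ln\ell+O(1).\qquad∎$$

**Remark 6.** A constant common delay gives the rate $-\ln\rho(W)/h$, which is at least $(\ln n-O(1))/(2h)$. For $h\sim n^a$ with $0<a<1$, Theorem 4 gives only $(1-a+o(1))\ln n/(2h)$.

## IV. Examples

**Example 1 (The five-agent network of [1]).** Example 2 of [1] illustrates convergence without self-loops by the matrix
$$W_{tm}=\begin{bmatrix}0&0.3&0&0&-0.7\\-0.5&0&0&0.5&0\\-0.5&-0.3&0&0.2&0\\0&-0.5&0&0&-0.5\\-0.5&0&0&-0.5&0\end{bmatrix}.$$
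We show that $\tau^*=2$. Writing $\pm i$ for $(i,\pm1)$, we have
$$N(1)=\{2,-5\},\quad N(4)=\{-2,-5\},\quad N(2)=\{-1,4\},\quad N(5)=\{-1,-4\}.$$
Node 3 is nobody's neighbor, so it can be removed from any relay. A direct check shows that repeating
$$\{1,2\},\ \{-4,-5\},\ \{1,5\},\ \{-4,-2\},\ \{4,-2\},\ \{-1,-5\},\ \{4,5\},\ \{-1,2\}$$
gives a 3-relay.

Now suppose that a 2-relay exists. Each $F_k$ contains at most one $a_k\in\{\pm1,\pm4\}$ and at most one $b_k\in\{\pm2,\pm5\}$. Condition (4) forces $N(a_k)=\{b_{k-1},b_{k-2}\}$ and $N(b_k)=\{a_{k-1},a_{k-2}\}$. Going backwards and using periodicity, we see that all $a_k$ and $b_k$ are present and that $b_k$ alternates between nodes 2 and 5.

If $b_k=\pm5$, then $a_{k+1}$ and $a_{k+2}$ have the same sign, so $b_{k+3}$ also lies over node 5. This contradicts the alternation. The network thus converges under every constant common delay, but individual delays in $\{0,1,2\}$ can keep it oscillating forever.

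**Example 2 (Interaction types).** Let $\ln n\ll nP\ll\sqrt{n\ln n}$. Corollary 1 gives the following limits for the mixtures compared in [1].

| Network | $\hat P$ | $\bar P$ | Limit of $4\tau^*\ln(nP)/(nP)^2$ |
|---|---|---|---|
| Random mixture, symmetric $Z$ | – | – | $1$ |
| (a) Only $+/-$ | $1$ | $0$ | $1$ |
| (b) Equal parts $+/-$, $+/+$, $+/0$ | $5/6$ | $1/2$ | $4/9$ |
| (c) Equal parts $+/-$, $-/-$, $-/0$ | $5/6$ | $-1/2$ | $4/9$ |
| (d) Equal parts of all five types | $4/5$ | $0$ | $16/25$ |

**Example 3 (The staircase).** Take the random mixture with symmetric $Z$ and $P=\xi\sqrt{\ln n/n}$, so that $\kappa\to4/\xi^2$. Then $\tau^*/n$ tends in probability to $2/3$ for $1<\xi<2/\sqrt3$, to $1$ for $2/\sqrt3<\xi<\sqrt2$, and to $2$ for $\xi>\sqrt2$. Any fixed relative increase of the connectivity across $\xi=\sqrt2$, however small, at least doubles the limiting margin.

## V. Conclusions

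On large random signed networks, the mixture of trust and mistrust replaces self-confidence only up to a finite delay once the agents' delays fluctuate individually. For $\ln n\ll d\ll\sqrt{n\ln n}$, this margin is asymptotically $\theta_+\theta_-d^2/\ln d$. It then rises in steps to $2n$, and at fixed density it falls short of $2n$ by a term of order $\ln n$.

These results concern the worst delays and the worst initial history, and they do not describe typical random delays. Three questions remain open: the margin at the jumps of the staircase, the coefficient of $\ln n$ in Theorem 3 for general mixtures, and the analogue of Theorem 4 for sparse networks.

## References

[1] L. Yao and A. Li, Convergence of time-delayed opinion dynamics with complex interaction types, arXiv:2501.12219 (2025).

[2] M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. **69**, 118 (1974).

[3] C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Autom. Control **58**, 935 (2013).

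[4] J. Liu, X. Chen, T. Başar, and M. A. Belabbas, Exponential convergence of the discrete- and continuous-time Altafini models, IEEE Trans. Autom. Control **62**, 6168 (2017).

[5] R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, IEEE Trans. Autom. Control **49**, 1520 (2004).

[6] B. Lubachevsky and D. Mitra, A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius, J. ACM **33**, 130 (1986).

[7] F. Xiao and L. Wang, State consensus for multi-agent systems with switching topologies and time-varying delays, Int. J. Control **79**, 1277 (2006).

[8] D. Chazan and W. Miranker, Chaotic relaxation, Linear Algebra Appl. **2**, 199 (1969).

[9] Y. Su, A. Bhaya, E. Kaszkurewicz, and V. S. Kozyakin, Further results on convergence of asynchronous linear iterations, Linear Algebra Appl. **281**, 11 (1998).

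[10] H. Avron, A. Druinsky, and A. Gupta, Revisiting asynchronous linear solvers: Provable convergence rate through randomization, J. ACM **62**, 51 (2015).

[11] E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605 (2026).

[12] J. M. Hendrickx, A lifting approach to models of opinion dynamics with antagonisms, in *Proc. 53rd IEEE Conference on Decision and Control* (2014).

[13] J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Stat. **43**, 215 (2015).

[14] S. Janson, New versions of Suen's correlation inequality, Random Struct. Algorithms **13**, 467 (1998).

[15] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge University Press, 1989), p. 148.

[16] O. Riordan, Spanning subgraphs of random graphs, Combin. Probab. Comput. **9**, 125 (2000).

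[17] O. Parczyk and Y. Person, Spanning structures and universality in sparse hypergraphs, arXiv:1504.02243.

[18] J. C. Lagarias and Y. Wang, The finiteness conjecture for the generalized spectral radius of a set of matrices, Linear Algebra Appl. **214**, 17 (1995).

[19] P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, Efficient algorithms for the consensus decision problem, SIAM J. Control Optim. **53**, 3104 (2015).

[20] A. M. Frieze, On the independence number of random graphs, Discrete Math. **81**, 171 (1990).

[21] T. Łuczak, The chromatic number of random graphs, Combinatorica **11**, 45 (1991).

[22] D. Achlioptas and A. Naor, The two possible values of the chromatic number of a random graph, Ann. Math. **162**, 1335 (2005).

[23] A. Frieze, R. Kang, A. Raut, M. Sweering, and H. Verbeek, Coloring powers of random graphs, arXiv:2604.14006 (2026).

[24] C. McDiarmid, Clutter percolation and random graphs, Math. Program. Study **13**, 17 (1980).

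[25] A. S. Wein, Optimal low-degree hardness of maximum independent set, Math. Stat. Learn. **4**, 221 (2021).

[26] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[27] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, and R. Vershynin, Euclidean embeddings in spaces of finite volume ratio via random matrices, J. Reine Angew. Math. **589**, 1 (2005).
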